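# Continuous Finite Sample Memorization by Narrow Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernández and Zuazua gave explicit parameters with which a ReLU network of width $2$ memorizes any $N$ distinct points of $\mathbb R^d$. We determine the cost of making such a construction continuous in the data. First, for labels in $\mathbb R^m$, the least width that allows a continuous choice of parameters is exactly $\min\{\max\{d,m\}+1,\,N-1\}$. At this width $5N$ layers suffice, and below it no depth does.

Second, we count the continuous formulas needed below this threshold for scalar labels. At width $d\ge2$ their number is exactly $\lceil (N-1)/d\rceil$, which is $\lfloor N/2\rfloor$ for planar data and width $2$. For all fixed $2\le w\le d$, the number at width $w$ is of order $N$. The lower bounds hold for well-separated data, binary labels and every monotone activation.

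Finally, we show that continuous training procedures for narrow networks can be forced to misclassify a fixed fraction of the data. We also show that $\ell^2$-regularized training at width $2$ has at least $N/3$ different optimal predictors on some dataset in $\mathbb R^3$.

**Contents.** 1. Introduction and main results · 2. Preliminaries · 3. Sketch of the obstruction: An example · 4. Proof of Theorem 1.1 · 5. Proof of Theorem 1.2 · 6. Proof of the training theorems · 7. Further comments and open problems · Appendices A, B

## 1. Introduction and main results

### 1.1. Motivation and summary of the main results

A network $\phi(\theta,\cdot)$ *memorizes* a dataset $\{x_i,y_i\}_{i=1}^N$ when $\phi(\theta,x_i)=y_i$ for all $i$. In the language of control, a single control $\theta$ steers $N$ initial states to their targets. Hernández and Zuazua [8] construct such a control with width $2$ and depth $2N+4M-1$, for $M$ classes and any input dimension. They also observe that width $1$ is not enough.

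Their proof is an algorithm: it projects the points onto a line, merges each class, and sorts the classes. They note that a good projection stays good under small perturbations. This suggests asking whether the local choices can be assembled into a single formula $\theta=\theta(x_1,y_1,\dots,x_N,y_N)$ that is continuous in the data. Continuity is a minimal stability requirement on a control law. It also holds automatically for the output of a fixed number of gradient steps on a smooth model.

We obtain the following answers.

- For scalar labels and $N\ge d+2$, a continuous formula exists if and only if the width is at least $d+1$.
- At smaller widths, every construction must distinguish a number of cases that grows linearly with $N$. At width $d$ we find this number exactly.
- The obstruction affects training. It forces errors on many points, and it forces the regularized problem studied in [8] to have many different solutions.

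### 1.2. Problem formulation

Let $\sigma:\mathbb R\to\mathbb R$ be continuous and act on vectors coordinatewise. Unless stated otherwise, $\sigma(t)=\max\{0,t\}$. We consider

$$
x^0=x,\qquad x^j=\sigma(W_jx^{j-1}+b_j)\in\mathbb R^{d_j}\quad(1\le j\le L),\qquad \phi(\theta,x)=W_{L+1}x^L+b_{L+1}\in\mathbb R^m,
$$

where $\theta$ collects the weights and biases. The *architecture* is $(d_1,\dots,d_L)$, the *depth* is $L$, and the *width* is $\max_jd_j$. The affine output layer covers the models of [8] and permits labels of either sign.

Let $F_N(\mathbb R^d)$ be the space of configurations $X=(x_1,\dots,x_N)$ of distinct points. A dataset is a pair $(X,y)\in F_N(\mathbb R^d)\times(\mathbb R^m)^N$.

A *rule* on a set $D$ of datasets is a **continuous** map from $D$ to the parameters of a fixed architecture. It is *memorizing* if $\phi(\theta(X,y),x_i)=y_i$ for all $i$ and all $(X,y)\in D$. It is *separating* if points with different labels always receive different outputs, which is a weaker requirement. When $y$ is fixed, we regard a rule as a function of $X$.

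Our lower bounds for scalar labels only use the compact set of well-separated configurations

$$
\mathcal K=\{X\in F_N(\mathbb R^d):\ \|x_i\|\le 7N,\ \ \|x_i-x_j\|\ge1\text{ for }i\ne j\}.
$$

### 1.3. Statement of the main results and strategies of the proofs

#### 1.3.1. Continuous memorization

**Theorem 1.1 (Minimal width).** *Let $d,m\ge1$ and $N\ge2$. A memorizing ReLU rule of width at most $w$ on $F_N(\mathbb R^d)\times(\mathbb R^m)^N$ exists if and only if*

$$
w\ \ge\ \min\{\max\{d,m\}+1,\ N-1\}. \tag{1.1}
$$

*When (1.1) holds, depth $5N-5$ suffices. Condition (1.1) is necessary for every continuous nondecreasing activation.*

For fixed $d$, $m$ and $w$, the depth is of optimal order. Indeed, a locally Lipschitz map from the parameter space onto $(\mathbb R^m)^N$ requires at least $mN$ parameters.

*Strategy of proof of Theorem 1.1.* We follow $w+1$ differences of data points through the network and attach a mod $2$ cohomology class to them. A layer of width $w$ that keeps these differences nonzero preserves the class, even if the rank of its weight matrix varies with the data. For suitable families of datasets, the class differs at the input and at the output. For sufficiency, we assign the labels in order of distance from $x_N$. This order is discontinuous, but it can be replaced by a continuous schedule of linear length.

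#### 1.3.2. The number of cases

From here on $m=1$, except in the proof of Theorem 1.1. Let $\kappa(N,d,w)$ be the least $r$ such that every compact set of datasets is a union of $r$ closed sets, each carrying a memorizing ReLU rule of width at most $w$. The depths are unrestricted.

**Theorem 1.2 (Number of cases).** *Let $N\ge2$ and $2\le w\le d$. Then*

$$
\kappa(N,d,d)=\Big\lceil\frac{N-1}{d}\Big\rceil,\qquad
\Big\lceil\frac{N-1}{w}\Big\rceil\le\kappa(N,d,w)\le\Big\lceil\frac{d(N-1)}{w-1}\Big\rceil .
$$

*The lower bound holds in a stronger form. Fix any nonconstant $y\in\mathbb R^N$ and any continuous nondecreasing activation. If $\mathcal K$ is covered by $r$ locally closed sets, each carrying a separating rule of width at most $w$, then $rw\ge N-1$.*

**Remark 1.1.** Consider an algorithm that performs continuous operations and branches on signs. The inputs reaching a given leaf form a locally closed set. Hence, for $d\ge2$, every such algorithm for the width-$2$ theorem of [8] has at least $\lfloor N/2\rfloor$ leaves, however many layers it uses.

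*Strategy of proof of Theorem 1.2.* Each rule annihilates products of $w$ cohomology classes on its domain, while a product of $N-2$ of these classes is nonzero. For the matching upper bound, we show that ReLU networks of width $d$ can follow any collision-free motion in $\mathbb R^d$, continuously in the data. We then classify configurations by their number of distinct heights in one direction. Two motions and one linear map handle $d$ values of this number at once.

#### 1.3.3. Implications for neural network training

**Theorem 1.3 (Errors of a single rule).** *Fix $y\in\mathbb R^N$ and a rule on $\mathcal K$.*

*(i) Suppose that $\sigma$ is nondecreasing and the width is at most $w$, where $2\le w\le d$. Suppose that the indices are divided into groups of size $w+2$, each containing two different labels. Then, for some $X\in\mathcal K$, every group contains two points with different labels and equal outputs.*

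*(ii) Suppose only that $d_1=w<d$ and $N>w$. Then, for some $X\in\mathcal K$, at least $N-w$ points have the same output.*

Part (ii) allows any activation and arbitrarily wide later layers. It is sharp, since by Theorem 1.1 a ReLU rule of width $w$ can give distinct outputs to $w+1$ points.

Following [8], define

$$
\mathcal J_\lambda(\theta;X)=\lambda\|\theta\|^2+\frac1N\sum_{i=1}^N|\phi(\theta,x_i)-y_i|^2 .
$$

**Corollary 1.1.** *In the setting of Theorem 1.3(i), let $\sigma\in C^2$ and $y\in\{0,1\}^N$. Start the gradient flow of $\mathcal J_0(\cdot\,;X)$ from any initialization that is continuous in $X$. Then there is $X\in\mathcal K$ for which the loss is at least $1/(2w+4)$ at all times.*

Exact minimization of $\mathcal J_\lambda$ does fit the data as $\lambda\to0$ [8]. The next result shows that its solution is far from unique, even as a function.

**Theorem 1.4 (Many optimal predictors).** *Fix a nonconstant $y\in\mathbb R^N$ and a ReLU architecture with $d_1=w<d$ that can memorize $(X,y)$ for every $X\in\mathcal K$. For every sufficiently small $\lambda>0$, there is $X\in\mathcal K$ such that the global minimizers of $\mathcal J_\lambda(\cdot\,;X)$ realize at least $\lceil N/(w+1)\rceil$ different functions on $\mathbb R^d$.*

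For the architecture of [8] and $d\ge3$, this gives $\lceil N/3\rceil$ functions.

### 1.4. Related work

**Finite sample memorization.** The closest work is [8]. For well-separated data, Park et al. [12] use width $3$ and about $N^{2/3}$ layers. Vardi, Yehudai and Shamir [17] use constant width and about $\sqrt N$ layers, and Yang and Yang [18] give width–depth trade-offs. These results treat one dataset at a time. Their constructions begin with an injective projection onto a line. By Theorem 1.3(ii), this step cannot be continuous when $d\ge2$ and $N\ge3$.

**Minimal width.** Uniform approximation of scalar functions requires width $d+1$ [6, 9], and linked classes give a related obstruction to classification [13]. These arguments use the topology of infinite subsets of $\mathbb R^d$. A single finite dataset presents no such obstruction, by [8]. Our construction borrows the max–min operations of Hanin and Sellke [6] and the triangular system of Zhang et al. [20].

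**Continuous selection.** Continuity of the parameters in the target function is a classical constraint in approximation theory [2, 10, 19]. Counting local continuous solutions by cup products goes back to Schwarz [14]. Smale [15] applied this method to algorithms, and Farber [4] to motion planning. Our decomposition by heights is modeled on Fox and Neuwirth [5]. The Borsuk–Ulam theorem is applied to a fixed dimension-reducing map in [11], whereas our map depends on the data. Lemma 6.1 is a variant of the rational cup-length bound of Dranishnikov and Jauhari [3].

### 1.5. Our contribution

We know of no earlier determination of the width, or of the number of cases, required for continuous memorization. There are two main new tools. Proposition 4.1 is a conservation law that survives singular weight matrices, which makes our lower bounds independent of depth. Proposition 5.1 realizes motions of configurations without an extra neuron, which makes the count at width $d$ exact.

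### 1.6. Outline

Section 2 collects the tools, and Section 3 explains the obstruction for four points. Sections 4–6 contain the proofs, with two lemmas deferred to the appendices. Section 7 lists what remains open.

### 1.7. Notation

We write $\llbracket1,n\rrbracket=\{1,\dots,n\}$ and $[t]_0^1=\min\{1,\max\{0,t\}\}$. Norms are Euclidean, $e_i$ are the standard basis vectors, and $\mathbb S^{k-1}$ is the unit sphere of $\mathbb R^k$. For $k\le d$ we identify $\mathbb R^k$ with a coordinate subspace of $\mathbb R^d$.

## 2. Preliminaries

### 2.1. Geometrical interpretation

Let $Z=(z_i)$ and $Z'=(z_i')$ be $N$-tuples of points depending continuously on a parameter $b\in B$. We write $Z\rightsquigarrow_wZ'$ if some continuous family of ReLU networks, with a fixed architecture of width at most $w$, sends $z_i(b)$ to $z_i'(b)$ for all $i$ and $b$. This relation is transitive, because an affine output layer merges with the next input layer. For the same reason, continuous families of affine maps cost no layers.

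Write a point of $\mathbb R^{k+1}$ as $(p,g)$, with *base* $p\in\mathbb R^k$ and *height* $g\in\mathbb R$. A *gate* is a pair $G=(\ell^-,\ell^+)$ of affine functions on $\mathbb R^k$. It acts by

$$
(p,g)\mapsto\big(p,\ \min\{\max\{g,\ell^-(p)\},\ \ell^+(p)\}\big).
$$

On points with bases $p_1,\dots,p_N$, a gate is computed by two layers of width $k+1$, with parameters continuous in $G$ and the $p_i$. To see this, use

$$
\max\{g,\ell\}=\ell+\sigma(g-\ell),\qquad \min\{g,\ell\}=\ell-\sigma(\ell-g),
$$

and carry each coordinate $t$ of the base as $\sigma(t+C)-C$, where $C=\max_i\|p_i\|$.

Given target heights $y_i$, we say that $G$ *protects* $i$ if $\ell^-(p_i)\le y_i\le\ell^+(p_i)$. It *pins* $i$ if both inequalities are equalities. A pinning gate sends every height over $p_i$ to $y_i$, and a protecting gate leaves the height $y_i$ unchanged. The gates protecting $i$ form a convex set.

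### 2.2. Cohomological tools

We use Čech cohomology of metrizable spaces. Coefficients are in $\mathbb Z_2$, except in Lemma 6.1 and the proof of Theorem 1.4. The following standard fact holds over any field.

**Lemma 2.1.** *Let $B$ be covered by locally closed sets $S_1,\dots,S_r$. If $\alpha_k\in H^*(B)$ vanishes on $S_k$ for each $k$, then $\alpha_1\cdots\alpha_r=0$.*

*Proof.* Closed subsets of metrizable spaces are taut [16, §6.6], so $\alpha_k$ vanishes on an open set $U_k\supset S_k$. It therefore lifts to $H^*(B,U_k)$. The product lifts to $H^*(B,\bigcup_kU_k)=0$. ∎

For $w\ge2$ and a continuous map $u:B\to\mathbb R^w\setminus\{0\}$, let $\omega(u)\in H^{w-1}(B)$ be the pullback of the generator. The straight-line homotopy shows that

$$
u\cdot u'>0\text{ on }B\quad\Longrightarrow\quad\omega(u)=\omega(u'). \tag{2.1}
$$

Also, $\omega(-u)=\omega(u)$ mod $2$, and $\omega(u)=0$ if $u$ takes values in a fixed line. For $w+1$ nowhere vanishing maps $\mathbf u=(u_0,\dots,u_w)$, define

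$$
\Delta(\mathbf u)=\prod_{k=1}^w\big(\omega(u_k)+\omega(u_0)\big)\in H^{w(w-1)}(B).
$$

### 2.3. A family of test configurations

Let $y$ be nonconstant. Renumber the points so that $y_{N-1}\ne y_N$. For each $i<N$, choose an *anchor* $i^*\in\{N-1,N\}$ with $y_{i^*}\ne y_i$. For $k\ge2$ and $\xi\in B_{N,k}:=(\mathbb S^{k-1})^{N-1}$, define $X(\xi)$ by

$$
x_N=0,\qquad x_{N-1}=2N\xi_{N-1},\qquad x_i=x_{i^*}+i\,\xi_i\quad(i\le N-2). \tag{2.2}
$$

These points have norm at most $3N$ and mutual distances at least $1$. For every $i<N$, the difference $x_i-x_{i^*}$ is a positive multiple of $\xi_i$.

Put $a_i=\omega(\xi_i)$. By the Künneth formula, the products of distinct $a_i$ form a basis of $H^*(B_{N,k})$. In particular,

$$
\Delta_J:=\prod_{i\in J}(a_i+a_{N-1})\ne0\qquad\text{for every }J\subset\llbracket1,N-2\rrbracket. \tag{2.3}
$$

## 3. Sketch of the obstruction: An example

This section is only an illustration. Take $d=w=2$ and $N=4$. Place a red point at the origin and blue points at $u_0,u_1,u_2$. Keep $u_0$ fixed, and let $u_1,u_2$ move on two circles about the origin, with all three radii different. These datasets form a torus.

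Suppose that a rule separates the colors. At every layer, the three blue-minus-red differences are then nonzero vectors in the plane. After normalization, their Gram matrix is a singular positive semidefinite $3\times3$ matrix with unit diagonal. Such matrices form a $2$-sphere, so each layer determines a map from the torus to this sphere.

1. **Input.** The Gram matrix determines the two angles up to a common reflection. The map has degree $\pm2$.
2. **Weights.** A linear relation among the differences survives multiplication by any matrix. The segment between the old and new Gram matrices therefore consists of singular matrices, and the degree is unchanged.
3. **Activation.** Each difference turns by less than a right angle, so the degree is unchanged.
4. **Output.** The differences lie on a fixed line, so the degree is $0$.

This is a contradiction. In general, the class $\Delta$ plays the role of this degree.

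## 4. Proof of Theorem 1.1

### 4.1. A conserved class

**Lemma 4.1.** *Let $w\ge2$. Let $u_0,\dots,u_k:S\to\mathbb R^w\setminus\{0\}$ be continuous, with $u_0,\dots,u_{k-1}$ everywhere independent and $u_k=\sum_{j<k}c_ju_j$. Then $\omega(u_k)+\omega(u_0)$ equals $0$ if $k<w$, and equals $\omega(c)$ if $k=w$.*

*Proof.* The coefficient map $c:S\to\mathbb R^k\setminus\{0\}$ is continuous. If $k=1$, its sign is locally constant, and the claim follows from $\omega(-u)=\omega(u)$.

Let $k\ge2$, and let $V_k$ be the space of injective $w\times k$ matrices. It suffices to treat the universal case, where $S=V_k\times(\mathbb R^k\setminus\{0\})$, the columns of $F\in V_k$ are $u_0,\dots,u_{k-1}$, and $u_k=Fc$. The Künneth formula and restriction to $c=(1,0,\dots,0)$ give

$$
\omega(u_k)=\omega(u_0)+\gamma\,\omega(c),\qquad\gamma\in H^{w-k}(V_k).
$$

If $k=w$, every $F$ has degree $\pm1$, so $\gamma=1$.

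If $k<w$, consider the sphere $\mathbb S^{w-k}\subset V_k$ of orthonormal frames $(e_1,\dots,e_{k-1},f)$. Up to homotopy, it is the fiber of $V_k\to V_{k-1}$, and the base is $(w-k)$-connected [7, §4.2]. Restriction to this sphere is therefore injective on $H^{w-k}$. The restriction of $\gamma$ is the mod $2$ degree of

$$
\mathbb S^{w-k}\times\mathbb S^{k-1}\to\mathbb S^{w-1},\qquad (f,c)\mapsto(c_0,\dots,c_{k-2},\,c_{k-1}f).
$$

A generic point has exactly two preimages, so $\gamma=0$. ∎

**Lemma 4.2.** *Let $w\ge2$, and let $A:B\to\mathbb R^{w\times w}$ and $u_0,\dots,u_w:B\to\mathbb R^w$ be continuous. If every $Au_k$ is nowhere zero, then $\Delta(A\mathbf u)=\Delta(\mathbf u)$.*

*Proof.* Put $v_k=A^\top Au_k$ and $v_k'=Au_k$. Since $u_k\cdot v_k>0$, (2.1) gives $\Delta(\mathbf u)=\Delta(\mathbf v)$. Since $\ker A^\top A=\ker A$, the tuples $\mathbf v$ and $\mathbf v'$ satisfy the same linear relations at every point.

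Let $\beta_k=\omega(v_k)+\omega(v_0)$, and define $\beta_k'$ from $\mathbf v'$ in the same way. Telescoping gives

$$
\Delta(\mathbf v)+\Delta(\mathbf v')=\sum_{k=1}^w\beta_1'\cdots\beta_{k-1}'\,(\beta_k+\beta_k')\,\beta_{k+1}\cdots\beta_w .
$$

Fix one summand. After permuting the indices $1,\dots,w$, it has the form $\tilde\beta_1\cdots\tilde\beta_{w-1}(\beta_w+\beta_w')$, with $\tilde\beta_j\in\{\beta_j,\beta_j'\}$. In the new numbering, let

$$
S_j=\{b:\ v_0,\dots,v_{j-1}\text{ are independent and }v_j\text{ lies in their span}\},\qquad 1\le j\le w.
$$

These sets are locally closed. They cover $B$, because $v_0\neq0$ and any $w+1$ vectors of $\mathbb R^w$ are dependent. On $S_j$, Lemma 4.1 applies to both $\mathbf v$ and $\mathbf v'$, with the same coefficients $c$. Hence $\tilde\beta_j$ vanishes on $S_j$ for $j<w$, and $\beta_w+\beta_w'$ vanishes on $S_w$. By Lemma 2.1, the summand is zero. ∎

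**Proposition 4.1.** *Let $w\ge2$, and let $\sigma$ be continuous and nondecreasing. Let $\phi_b:\mathbb R^w\to\mathbb R^w$ be networks of a fixed architecture of width at most $w$, with parameters continuous in $b\in B$. Let $z_k,z_k':B\to\mathbb R^w$, $0\le k\le w$, be continuous, with $\phi_b(z_k)\ne\phi_b(z_k')$ everywhere. Then*

$$
\Delta\big((z_k-z_k')_k\big)=\Delta\big((\phi_b(z_k)-\phi_b(z_k'))_k\big).
$$

*In particular, if the outputs are scalar, the left-hand side is zero.*

*Proof.* Pad every layer to width $w$ with zero weights. Trajectories that meet never separate again, so the $w+1$ differences are nonzero at every stage. An affine step preserves $\Delta$ by Lemma 4.2. At an activation step, monotonicity gives $(z-z')\cdot(\sigma(z)-\sigma(z'))>0$ whenever $\sigma(z)\ne\sigma(z')$, so (2.1) applies. ∎

### 4.2. Necessity of (1.1)

Suppose that a memorizing rule has width $w$, with $w\le\max\{d,m\}$ and $w\le N-2$. Put $J=\llbracket1,w\rrbracket$.

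If $w=1$, each output coordinate is monotone along every line. Three collinear points labeled $0,e_1,0$ in this order cannot be memorized.

If $2\le w\le d$, fix nonconstant labels in $\{0,e_1\}$ and use the inputs (2.2) with $k=w$. Restrict the network to $\mathbb R^w$ and keep its first output coordinate. Apply Proposition 4.1 to the pairs $(x_i,x_{i^*})$ for $i=N-1,1,\dots,w$. It gives $\Delta_J=0$, contradicting (2.3).

If $d<w\le m$, fix the inputs and let the *labels* run through a family (2.2) in $\mathbb R^w\subset\mathbb R^m$. Extend the first layer by zero columns and project the output onto $\mathbb R^w$. For the same pairs of indices, the input differences are constant, so their class is zero. The output differences have class $\Delta_J\ne0$. This contradicts Proposition 4.1.

### 4.3. Sufficiency of (1.1)

The next lemma is a continuous substitute for sorting. It is proved in Appendix A.

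**Lemma 4.3.** *For every $n\ge1$, there are continuous maps $c_1,\dots,c_{2n-1}$ from $\mathbb R^n$ to the probability vectors in $\mathbb R^n$ such that, for every $t$:*

*(a) each $e_i$ occurs among the vectors $c_s(t)$;*

*(b) if $s\le s'$, $i\in\operatorname{supp}c_s(t)$ and $j\in\operatorname{supp}c_{s'}(t)$, then $t_i\le t_j+n^2$.*

**Proposition 4.2.** *Let $k\ge1$. There is a sequence of $2N-2$ gates, continuous in $(p,y)\in F_N(\mathbb R^k)\times\mathbb R^N$, in which every index is pinned by some gate and protected by all later ones. Consequently, there is a memorizing rule of width $k+1$ and depth $4N-4$ on this space.*

*Proof.* Put $n=N-1$, $u_i=p_i-p_N$ and $\delta=\min_{i\ne j}\|p_i-p_j\|$. For $j\le n$, let $q_j(p)=u_j\cdot(p_j-p)$. Then

$$
2q_j(p_i)=\|u_j\|^2-\|u_i\|^2+\|p_i-p_j\|^2 .
$$

Hence $q_j(p_j)=0$, and

$$
q_j(p_i)\ge\delta^2/4\qquad\text{if }i\ne j\text{ and }\|u_i\|^2\le\|u_j\|^2+\delta^2/2. \tag{4.1}
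$$

Let $C=4\delta^{-2}\max_{i,j}|y_i-y_j|$. The gate $G_j=(y_j-Cq_j,\ y_j+Cq_j)$ pins $j$. It protects every $i$ as in (4.1), including $i=N$.

Set $t_i=2n^2\|u_i\|^2/\delta^2$. Begin with the constant gate $(y_N,y_N)$, and continue with the gates

$$
\sum_{j=1}^n c_s(t)_j\,G_j,\qquad s=1,\dots,2n-1 .
$$

The first gate pins $N$, and all later gates protect it. For $i\le n$, property (a) provides a gate equal to $G_i$. By (b), every $G_j$ with positive weight in a later gate satisfies $\|u_i\|^2\le\|u_j\|^2+\delta^2/2$, and so protects $i$. By convexity, all later gates protect $i$.

To obtain the rule, start from height $0$ and output the final height. ∎

**Width $\max\{d,m\}+1$.** Use Proposition 4.2 to send $x_i$ to the number $i$. There are vectors $v_1,\dots,v_{N-1}\in\mathbb R^m$, linear in $y$, such that $y_t=y_1+\sum_kv_k\sigma(t-k)$ for $t\in\llbracket1,N\rrbracket$.

This sum is computed by $N-1$ layers of width $m+1$. Layer $k$ stores $\sigma(t-k)$ and the partial sum $\sum_{j<k}v_j\sigma(t-j)$. Each coordinate of the partial sum is shifted by $N\sum_j\|v_j\|$ to keep it nonnegative. The next layer uses $\sigma(t-k-1)=\sigma(\sigma(t-k)-1)$. The total depth is $5N-5$.

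**Width $N-1$.** With $p_i=x_i$, take one hidden layer with neurons $h_j=\sigma(\delta^2/4-q_j)$, $j<N$. By (4.1), $h_j(x_N)=0$. Also by (4.1), the matrix $(h_j(x_i))_{i,j<N}$ becomes triangular when the indices are sorted by $\|u_i\|$, and its diagonal is positive. Its inverse is therefore defined and continuous on all of $F_N(\mathbb R^d)$. Take the output bias $y_N$ and solve for the output weights. This completes the proof of Theorem 1.1. ∎

## 5. Proof of Theorem 1.2

### 5.1. The lower bound

Pull the cover back to $B_{N,w}$ through (2.2). This gives locally closed sets $S_1,\dots,S_r$. By Proposition 4.1, every $\Delta_J$ with $|J|=w$ vanishes on each of them.

If $rw\le N-2$, choose disjoint sets $J_1,\dots,J_r\subset\llbracket1,N-2\rrbracket$ of size $w$. Lemma 2.1 gives $\Delta_{J_1\cup\dots\cup J_r}=0$, contradicting (2.3). Hence $rw\ge N-1$.

### 5.2. Following a motion of the data

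**Proposition 5.1.** *Let $d\ge2$ and let $B$ be a compact metric space. If $Z,Z':B\to F_N(\mathbb R^d)$ are homotopic, then $Z\rightsquigarrow_dZ'$.*

*Proof.* Call a vector $e\ne0$ *admissible* for a configuration if it is parallel to none of the differences of its points. This is an open condition.

**Step 1 (Motion in one direction).** Suppose that $z_i'=z_i+h_ie$, where $e$ is fixed and $h:B\to\mathbb R^N$ is continuous. Suppose also that the closed support of $h$ lies in the open set $O$ on which $e$ is admissible for $Z$.

Choose linear coordinates $(p,g)$ in which $e=(0,1)$. On $O$ the bases $p_i$ are distinct. Proposition 4.2 provides gates $G_1,\dots,G_S$, continuous on $O$, for the targets $y_i=g_i+h_i$.

Take a constant $R\ge\max_{i,b}|y_i(b)|$, so that the gate $G_0=(-R,R)$ protects every index. Choose a continuous function $\chi:B\to[0,1]$ with support in $O$ and equal to $1$ on $\operatorname{supp}h$. Set

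$$
\chi_s=[S\chi-S+s]_0^1,\qquad \tilde G_s=\chi_sG_s+(1-\chi_s)G_0\qquad(1\le s\le S).
$$

These gates extend continuously to $B$, with value $G_0$ outside $O$. There $h=0$, so the heights are already correct and are not changed.

Now fix $b\in O$ and an index $i$. Let $G_s$ be the pinning gate for $i$ given by Proposition 4.2. By convexity, $\tilde G_s,\dots,\tilde G_S$ all protect $i$. There are two cases.

- If $\chi_s=1$, then $\tilde G_s$ pins $i$.
- If $\chi_s<1$, then all earlier gates equal $G_0$. Moreover $\chi<1$, so $h=0$ and the initial height is already $y_i$.

In both cases the final height is $y_i$. Thus $Z\rightsquigarrow_dZ'$.

**Step 2 (General motions).** Let $K\subset F_N(\mathbb R^d)$ be the compact image of the homotopy. Since $d\ge2$, every configuration has a basis of admissible vectors. We can therefore choose finitely many bases $(e^{\alpha,1},\dots,e^{\alpha,d})$, a partition of unity $(\rho_\alpha)$ on $K$, and $\eta>0$ with the following property: every $N$-tuple within distance $\eta$ of $\operatorname{supp}\rho_\alpha$ is a configuration for which all the $e^{\alpha,k}$ are admissible.

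Let $Y,Y':B\to K$ be continuous. Expanding $Y_i'-Y_i$ in each basis gives

$$
Y_i'-Y_i=\sum_{\alpha,k}\rho_\alpha(Y)\,h_i^{\alpha,k}\,e^{\alpha,k},
$$

where the coefficients $h_i^{\alpha,k}$ are linear in $Y'-Y$. Perform these displacements one at a time. If $\sup_B\|Y'-Y\|$ is below a constant depending only on $\eta$ and the bases, all intermediate tuples stay within $\eta$ of $Y$. Step 1 then applies to every displacement, so $Y\rightsquigarrow_dY'$.

By uniform continuity, the homotopy splits into finitely many steps of this size. ∎

### 5.3. The upper bound at width $d$

Fix a compact set $K\subset F_N(\mathbb R^d)$. The labels will enter only at the end. For $X\in K$, put

$$
v=\frac{x_1-x_N}{\|x_1-x_N\|},\qquad t_i=v\cdot x_i,\qquad q_i=x_i-t_iv .
$$

Throughout, these are functions of the original configuration $X$.

**Step 1 (The cover).** Let $\pi$ be an ordered partition of $\llbracket1,N\rrbracket$ with at least two blocks. Write $i\sim_\pi j$ if $i$ and $j$ share a block, and $i<_\pi j$ if the block of $i$ comes earlier. Let $U_\pi\subset K$ be the open set defined by

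$$
q_i\ne q_j\ \text{ for all distinct }i\sim_\pi j,\qquad\quad
\max_{i\sim_\pi j}|t_i-t_j|<\min_{i<_\pi j}(t_j-t_i). \tag{5.1}
$$

The maximum includes $i=j$, so it is nonnegative. Since $t_1\neq t_N$, every $X$ lies in $U_\pi$ for the partition $\pi$ into level sets of $t$.

If $X\in U_\pi$ and $\pi$ has $k$ blocks, then $\pi$ arises by cutting the sorted list of the $t_i$ at $k-1$ gaps that are strictly larger than all the others. Thus different partitions with the same number of blocks give disjoint sets $U_\pi$.

Divide the $N-1$ possible numbers of blocks into $r=\lceil(N-1)/d\rceil$ groups of size at most $d$. For each group, take the union of the corresponding $U_\pi$. Shrink these $r$ open sets to a closed cover of $K$, and let $B$ be one of its members. It suffices to construct a rule on $B$.

Take a partition of unity $(\rho_\pi)$ on $B$ subordinate to the sets $U_\pi$ of its group. At each point, at most $d$ of the $\rho_\pi$ are nonzero.

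**Step 2 (Reduction to at most $d-1$ ties).** For each $\pi$, choose $p^\pi\in\mathbb R^N$ with $p_i^\pi<p_j^\pi$ whenever $i<_\pi j$. These conditions are open, so we may take the entries of all the $p^\pi$ algebraically independent over $\mathbb Q$. Put $\tau=\sum_\pi\rho_\pi p^\pi$.

The motion

$$
q_i+\big((1-s)t_i+s\tau_i\big)v,\qquad 0\le s\le1,
$$

has no collisions. Indeed, suppose $q_i=q_j$ with $i\neq j$. By (5.1), the indices $i$ and $j$ lie in different blocks of every $\pi$ with $\rho_\pi>0$, in the order given by $t$. Hence $\tau_j-\tau_i$ has the same nonzero sign as $t_j-t_i$. By Proposition 5.1, $X\rightsquigarrow_dZ$, where $z_i=q_i+\tau_iv$.

We claim that the vectors $e_i-e_j$ with $\tau_i=\tau_j$ span a space of dimension at most $d-1$. Otherwise, choose independent vectors $f_1,\dots,f_d$ among them. Let $\pi_1,\dots,\pi_k$, with $k\le d$, be the partitions of positive weight. The matrix $(f_a\cdot p^{\pi_b})_{a,b\le k}$ annihilates the nonzero vector $(\rho_{\pi_b})_b$. But its determinant is a nonzero integer polynomial in the entries of the $p^\pi$, which contradicts algebraic independence.

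By compactness, there is $\eta>0$ such that

$$
V=\operatorname{span}\{e_i-e_j:\ |\tau_i-\tau_j|<\eta\}
$$

has dimension at most $d-1$ at every point of $B$.

**Step 3 (A linear map that resolves the ties).** The matrix

$$
\Lambda=\sum_{i<j}\max\{0,\eta-|\tau_i-\tau_j|\}\,(e_i-e_j)(e_i-e_j)^\top
$$

is continuous on $B$ and positive semidefinite, and its range is $V$. Let $Q$ be the $d\times N$ matrix with columns $q_i$. Fix $M\in\mathbb R^{(d-1)\times N}$ that is injective on every subspace spanned by at most $d-1$ of the vectors $e_i-e_j$. A generic matrix has this property.

Apply the linear map $z\mapsto(v\cdot z,\ M\Lambda Q^\top z)\in\mathbb R^d$. Since $Q^\top v=0$, it sends $z_i$ to the value at $s=0$ of

$$
z_i(s)=(\tau_i,\ MT_se_i),\qquad T_s=(1-s)\Lambda Q^\top Q+sI,\qquad0\le s\le1 .
$$

We check that this motion has no collisions. Suppose $\tau_i=\tau_j$ with $i\ne j$, and put $f=e_i-e_j\in V$. Then $Qf\ne0$, because $z_i\ne z_j$. Also $T_sf\in V$, so it suffices to show $T_sf\ne0$.

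- For $s>0$, the matrix $T_s$ is invertible, because a product of two positive semidefinite matrices has nonnegative real eigenvalues.
- For $s=0$, the equation $\Lambda Q^\top Qf=0$ would give $Q^\top Qf\perp V$, and hence $\|Qf\|^2=0$. This is impossible.

By Proposition 5.1, $Z\rightsquigarrow_d(\tau_i,Me_i)_i$.

**Step 4 (Assigning the labels).** Discard the first coordinate. The points $Me_i\in\mathbb R^{d-1}$ are distinct. Proposition 4.2 sends them to $y_1,\dots,y_N$ with width $d$, continuously in $y$. Therefore $\kappa(N,d,d)\le\lceil(N-1)/d\rceil$.

### 5.4. The upper bound at smaller widths

Let $r(w-1)\ge d(N-1)$. The configurations with $x_N=0$ and $\sum_i\|x_i\|^2=1$ form a manifold of dimension $d(N-1)-1$. Fix pairs $i_a\ne j_a$ for $a\in\llbracket1,r\rrbracket$. Consider the tuples $(X,P_1,\dots,P_r)$ with $X$ in this manifold, $P_a\in\mathbb R^{(w-1)\times d}$, and $P_a(x_{i_a}-x_{j_a})=0$ for all $a$. They form a manifold of dimension

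$$
d(N-1)-1+r(w-1)(d-1)<r(w-1)d .
$$

Its projection to the space of tuples $(P_1,\dots,P_r)$ therefore has measure zero.

Choose $(P_1,\dots,P_r)$ outside these finitely many null sets. Then, on every configuration, some $P_a$ is injective. On the open set where $P_a$ is injective, compose it with the rule of Proposition 4.2 for $k=w-1$. On a compact set, these $r$ open sets shrink to a closed cover. This completes the proof of Theorem 1.2. ∎

## 6. Proof of the training theorems

*Proof of Theorem 1.3.* (i) Write $N=k(w+2)$. Give each group its own family (2.2) of $w+2$ points in $\mathbb R^w$, and translate the $j$-th group by $7(j-1)(w+2)e_1$. This maps $(B_{w+2,w})^k$ into $\mathcal K$.

Let $U_j$ be the open set on which the network separates the labels within group $j$. By Proposition 4.1, the class $\Delta_{\llbracket1,w\rrbracket}$ of the $j$-th factor vanishes on $U_j$. The product of these $k$ classes is nonzero, by (2.3) and the Künneth formula. By Lemma 2.1, some point lies in no $U_j$.

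(ii) Choose $f_1,\dots,f_{N-1}\in\mathbb S^w\subset\mathbb R^d$ in linear general position. By compactness, there is $\eta>0$ such that, for each $t\in\mathbb S^w$, at most $w$ indices satisfy $|f_i\cdot t|<\eta$. Put

$$
u_i(t)=(f_i\cdot t)\,t+\max\{0,\eta-|f_i\cdot t|\}\,f_i .
$$

This vector is even in $t$. It is nonzero, because $f_i\cdot u_i(t)>0$. Define $X(t)\in\mathcal K$ by $x_N=0$ and $x_i=i\,u_i/\|u_i\|$.

The map $t\mapsto W_1(X(t))\,t\in\mathbb R^w$ is continuous and odd. By the Borsuk–Ulam theorem, it has a zero $t$. All but at most $w$ points of $X(t)$ lie on the line $\mathbb Rt$, and the first layer sends this line to a single point. ∎

*Proof of Corollary 1.1.* The energy identity gives $\|\theta(T)-\theta(0)\|^2\le T\mathcal J_0(\theta(0);X)$. The flow therefore exists for all times, and $\theta(T)$ is continuous in $X$.

Two points with labels $0,1$ and equal outputs contribute at least $1/(2N)$ to the loss. By Theorem 1.3(i), the compact set

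$$
\{X\in\mathcal K:\ \mathcal J_0(\theta(T);X)\ge1/(2w+4)\}
$$

is nonempty for every $T$. These sets decrease as $T$ grows, so they have a common point. ∎

The last proof uses the following lemma, which is established in Appendix B.

**Lemma 6.1.** *Let $\pi:\Gamma\to B$ be a continuous surjection of compact metric spaces whose fibers have at most $r$ points. If $\alpha_1,\dots,\alpha_r\in H^*(B;\mathbb Q)$ satisfy $\pi^*\alpha_k=0$, then $\alpha_1\cdots\alpha_r=0$.*

*Proof of Theorem 1.4.* Use the family (2.2) over $B=B_{N,d}$, with rational coefficients. Let $\gamma$ be the least nonzero value of $|y_i-y_j|$.

By the memorization hypothesis and compactness, there is a finite set of parameter vectors such that, for each $\xi$, one of them has $\mathcal J_0(\cdot\,;X(\xi))<\gamma^2/(32N)$. Hence, for small $\lambda$ and all $\xi$, every minimizer of $\mathcal J_\lambda(\cdot\,;X(\xi))$ fits each label to within $\gamma/4$.

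Fix such a $\lambda$. The pairs $(\xi,\theta)$ with $\theta$ a minimizer form a closed and bounded set. Let $\Gamma$ be its image under $(\xi,\theta)\mapsto(\xi,\phi(\theta,\cdot))$ in $B\times C(\mathbb R^d)$, with the topology of locally uniform convergence. Then $\Gamma$ is compact and metrizable, and the projection $\pi:\Gamma\to B$ is onto.

For $(\xi,f)\in\Gamma$, let $f_\varepsilon$ be the convolution of $f$ with a smooth mollifier of radius $\varepsilon$. For $i<N$, set

$$
v_i=(y_i-y_{i^*})\int_0^1\nabla f_\varepsilon\big(x_{i^*}+s(x_i-x_{i^*})\big)\,ds .
$$

These vectors are continuous on $\Gamma$. The functions $f$ are uniformly Lipschitz, so for one sufficiently small $\varepsilon$ we have

$$
v_i\cdot(x_i-x_{i^*})=(y_i-y_{i^*})\big(f_\varepsilon(x_i)-f_\varepsilon(x_{i^*})\big)>0\qquad\text{on }\Gamma .
$$

By (2.1), $\omega(v_i)=\pi^*a_i$.

Each $f$ is invariant under translations by $\ker W_1$, so the $v_i$ span at most $w$ dimensions. Let $J\subset\llbracket1,N-1\rrbracket$ have $w+1\le d$ elements. The map $(v_i/\|v_i\|)_{i\in J}$ from $\Gamma$ to $(\mathbb S^{d-1})^{w+1}$ misses all independent tuples. It is not onto, so it annihilates the top cohomology class. Thus $\pi^*\prod_{i\in J}a_i=0$.

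There are $r=\lfloor(N-1)/(w+1)\rfloor$ disjoint such sets $J$, and the product of their classes is nonzero on $B$. By Lemma 6.1, some fiber of $\pi$ has at least $r+1=\lceil N/(w+1)\rceil$ points. ∎

## 7. Further comments and open problems

Width $2$ suffices for each individual dataset. For large samples with scalar labels, a continuous choice requires width $d+1$, the same width as uniform approximation. Three questions remain open.

**(1) The exact count below the input dimension.** For $w<d$, the bounds on $\kappa(N,d,w)$ differ by a factor of order $d$. Section 5.3 does not apply, because the first layer must project the data before any motion can take place. Is $\kappa(N,d,2)/N$ bounded uniformly in $d$?

**(2) Depth versus number of cases.** Theorem 1.1 and Section 5.4 use depth $O(N)$. The rules attaining $\lceil(N-1)/d\rceil$ have a depth that depends on the compact set of data, and we have not estimated it. Can the same count be reached with linear depth?

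**(3) Other activation functions.** Theorem 1.3(ii) holds for every activation, but the obstruction at width $d$ uses monotonicity. We do not know whether it persists for GELU.

## Appendix A

*Proof of Lemma 4.3.* For $n=1$, take $c_1=e_1$. Suppose that $c_1,\dots,c_S$, with $S=2n-1$, have been constructed for $t_1,\dots,t_n$. We insert the new index $n+1$, and write $e=e_{n+1}$.

Put $M_s=\max_{s'\le s}c_{s'}\cdot t$. By (b), $|M_s-t_i|\le n^2$ for $i\in\operatorname{supp}c_s$. Define

$$
h_s=[t_{n+1}-M_s-s]_0^1,\qquad\mu_s=\min\{1,2h_s\},\qquad\nu_s=\min\{1,2-2h_s\},
$$

and set $\mu_s=\nu_s=0$ for $s\notin\llbracket1,S\rrbracket$. Since $M_s+s$ increases by at least $1$ at each step, $h_s>0$ implies $h_{s'}=1$ for all $s'<s$. The new maps are

$$
c_s'=\mu_sc_s+\nu_{s-2}c_{s-2}+(1-\mu_s-\nu_{s-2})\,e,\qquad1\le s\le S+2 .
$$

They are continuous. If all $h_s=1$, the new list is $c_1,\dots,c_S,e,e$. Otherwise, let $k$ be the first index with $h_k<1$. The new list is then

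$$
c_1,\dots,c_{k-1},\quad\mu_kc_k+(1-\mu_k)e,\quad e,\quad\nu_kc_k+(1-\nu_k)e,\quad c_{k+1},\dots,c_S .
$$

All entries are probability vectors. Since $\mu_k=1$ or $\nu_k=1$, property (a) holds.

The old vectors keep their order, so (b) needs checking only for pairs involving $n+1$. Let $i\in\operatorname{supp}c_s$.

- If $c_s$ has positive weight at or before a position where $e$ has positive weight, then $h_s>0$. Hence $t_i\le M_s+n^2\le t_{n+1}+n^2$.
- If $c_s$ has positive weight at or after such a position, then $h_s<1$. Hence $t_{n+1}<M_s+S+1\le t_i+n^2+2n$.

Both bounds are within $(n+1)^2$, which completes the induction. ∎

## Appendix B

*Proof of Lemma 6.1.* Let $E$ be the $r$-fold fiberwise join of $\Gamma$ over $B$. Its points are the ordered formal convex combinations $t_1\gamma_1+\dots+t_r\gamma_r$ of points in one fiber. It is compact and metrizable. On the open set $\{t_k>0\}$, the projection $E\to B$ factors through $\pi$, so the pullback of $\alpha_k$ vanishes there. By Lemma 2.1, the product $\alpha_1\cdots\alpha_r$ pulls back to zero on $E$. It remains to show that $H^*(B;\mathbb Q)\to H^*(E;\mathbb Q)$ is injective.

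We use two classical theorems for compact metric spaces.

- If a finite group $G$ acts on $Y$, then $H^*(Y/G;\mathbb Q)$ maps isomorphically onto the invariants of $H^*(Y;\mathbb Q)$ [1, §III.7].
- A continuous surjection with rationally acyclic fibers induces an isomorphism in rational cohomology (the Vietoris–Begle theorem, [16, §6.9]).

The symmetric group $\mathfrak S_r$ acts on $E$ over $B$. If $F=\pi^{-1}(b)$, the fiber of $E$ over $b$ is the $r$-fold join of the finite set $F$. Its reduced cohomology is $\tilde H^0(F;\mathbb Q)^{\otimes r}$, concentrated in degree $r-1$. A permutation acts by permuting the factors and multiplying by its sign. The invariants therefore form $\bigwedge^r\tilde H^0(F;\mathbb Q)$, which is zero because $\dim\tilde H^0(F;\mathbb Q)\le r-1$.

Thus $E/\mathfrak S_r\to B$ has rationally acyclic fibers. Consequently $H^*(B;\mathbb Q)\cong H^*(E/\mathfrak S_r;\mathbb Q)$, and the latter injects into $H^*(E;\mathbb Q)$. ∎
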